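# Trading Outer Iterations for Local Work in Well-Posed Families of Block Bordered Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel methods for block bordered systems of nonlinear equations do extra work on the diagonal blocks in the hope of saving outer iterations. This paper studies how far that exchange can go. We consider $q$ Lipschitz continuous blocks that contribute additively to a border of width $m$. Each block is known only to its own processor, but belongs to a class known to all, and every system assembled from these classes is assumed to satisfy a uniform error bound. A uniform bound on the inverse Jacobians suffices. Local computation is unrestricted, and in an outer iteration each processor broadcasts $2m$ numbers of logarithmic precision. We give a randomized method that always finds the root to a prescribed accuracy. Its expected number of outer iterations is polynomial in $m$ and in the *logarithms* of the condition number, the inverse accuracy and the number of blocks. No monotonicity is required, the diagonal blocks may be singular, and their sizes and smoothness do not enter the bound. The polynomial has high degree, and the result concerns communication rather than running time.

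## 1 Introduction

Large systems of nonlinear equations are often assembled from components that interact through a few shared variables. Their Jacobian matrices are block bordered. On a parallel computer, work on the diagonal blocks proceeds independently, while every update of the shared variables requires communication.

Zhang, Byrd and Schnabel [17] therefore proposed taking several inner iterations on the blocks for each outer iteration, and observed that fewer outer iterations were then needed. Feng and Schnabel [6] made this approach globally convergent, including when diagonal blocks are singular. Their theory shows that inner iterations can be added safely, but does not bound the saving. Their robust method also loses its guarantee of fast convergence when a diagonal block is singular at the root, even if the whole system is well conditioned. They attribute this to treating the blocks independently.

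This leaves a basic question: if processors may do any amount of work on their own blocks, how many outer iterations are needed? We consider families in which the components are interchangeable, in the sense that every choice of one block from each of $q$ publicly known classes gives a well-posed system. Suppose that the blocks contribute additively to $m$ border equations, that $M$ bounds their Lipschitz constants and their values at the starting point, and that the error is always at most $\gamma$ times the residual. We prove that an expected

$$\big(m\log(mq\gamma M/\epsilon)\big)^{O(1)}$$

outer iterations give accuracy $\epsilon$, where an outer iteration is one short broadcast by each processor.

For a fixed number of blocks, this is an adaptation of Yannakakis's protocol for the clique versus independent set problem [16]. The main contribution is the polylogarithmic dependence on $q$. A root determines $q$ separate contributions to the border equations, so an argument that repeatedly halves the set of possible solutions gives a bound proportional to $q$. We avoid this by proving a structural result about sums of many subsets of a finite abelian group.

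Section 2 defines the problem and reviews earlier work. Section 3 presents a basic algorithm and a scalable one, and Section 4 analyzes them. Section 5 discusses the assumptions and limitations.

## 2 Background on block bordered nonlinear problems

Consider the system $F(x)=0$ given by

$$f_i(x_i,y)=0,\quad i=1,\dots,q,\qquad\qquad \sum_{i=1}^q g_i(x_i,y)=0. \tag{2.1}$$

Here $q\ge2$, $x=(x_1,\dots,x_q,y)$, $x_i,f_i\in\mathbb R^{n_i}$ and $y,g_i\in\mathbb R^m$. This is the problem of [6] with the last set of equations in additive form, as produced by Kirchhoff's law or finite element assembly. We call $F_i=(f_i,g_i)$ the $i$th *block*. The norm $\|\cdot\|$ is the $l_2$ norm.

Let $\mathcal B_1,\dots,\mathcal B_q$ be classes of blocks. An *assembly* is a system (2.1) with $F_i\in\mathcal B_i$ for each $i$. We assume the following, with constants $M,\gamma\ge1$.

**(A1)** Every $F_i\in\mathcal B_i$ is $M$-Lipschitz and has $\|F_i(0)\|\le M$.

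**(A2)** Every assembly has a root $x^*$, and $\|x-x^*\|\le\gamma\|F(x)\|$ for all $x$.

For example, let $\mathcal B_i$ consist of the continuously differentiable blocks that satisfy (A1) and whose Jacobians lie in a given set $\mathcal J_i$. Suppose every matrix assembled from these sets has an inverse of norm at most $\gamma$. By Hadamard's theorem [11, Theorem 5.3.10], each assembly is then a bijection with a $\gamma$-Lipschitz inverse, so (A2) holds. The sets $\mathcal J_i$ need not be convex, and $\partial f_i/\partial x_i$ may be singular.

If $y$ enters a given system only through constant matrices, the Jacobians of different blocks depend on disjoint variables. Taking the $\mathcal J_i$ to be their ranges, the condition above becomes exactly the bound on $\|J(x)^{-1}\|$ assumed in [6, Theorem 4.2].

We use the standard broadcast model of communication complexity. All processors know the classes, $M$, $\gamma$ and the tolerance $\epsilon\in(0,1/2]$. Only processor $i$ knows $F_i$. In an *outer iteration* the processors simultaneously broadcast one message each, and between outer iterations they may perform any local computation. At the end they must agree on $y$, and processor $i$ must hold $x_i$, with $\|x-x^*\|\le\epsilon$.

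Nonlinear elimination [9] and nonlinear preconditioning [2] share the aim of [6, 17]. A natural benchmark is damped Newton's method. If $\|J(x)^{-1}\|\le\gamma$ and $J$ has Lipschitz constant $\ell$, it takes $O(\ell\gamma^2\|F(0)\|)$ steps to reach quadratic convergence [12]. Bounds polynomial in the dimension and logarithmic in the other parameters are known under particular geometric assumptions, such as convexity [15] or contraction in the maximum norm [3]. Without uniqueness, finding a Brouwer fixed point can require communication exponential in the dimension [7].

The closest earlier work is combinatorial. Yannakakis [16] showed that two parties can find the common vertex of a clique and an independent set in a known $N$-vertex graph with $O(\log^2N)$ bits. Dolev and Feder [5] bounded multiparty communication in terms of the length of certificates. In our problem a certificate contains data from all $q$ processors, so such arguments give bounds polynomial in $q$. We know of no earlier bound on the number of rounds that is polylogarithmic in $q$ in this generality.

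## 3 New algorithms

Both algorithms reduce (2.1) to questions about sums of finite sets, and use randomized *tests* to decide what to broadcast. They differ only in their tests.

### 3.1 A basic algorithm

Set

$$\rho=\frac{\epsilon}{200q^2\gamma^2M^3\sqrt m},\qquad t=2M\sqrt m\,\rho,\qquad \epsilon_1=5q\gamma Mt.$$

Let $Y$ be the set of points of $\rho\mathbb Z^m$ whose coordinates have absolute value at most $4q\gamma M^2$. The *port set* of a block is

$$\Gamma(F_i)=\{(y,w)\in Y^2:\ \|F_i(x_i,y)-(0,w)\|\le t\text{ for some }x_i\}.$$

Write $\Gamma_i$ for the port set of the actual $i$th block. Every message of processor $i$ will be a point of $\Gamma_i$. Let $S_i$ be the set of points it has sent so far.

Let $W_i(y)$ be the set of $w\in Y$ such that, for each $v\in S_i$, some block in $\mathcal B_i$ has both $v$ and $(y,w)$ in its port set. These sets are known to all processors. A *candidate* is a tuple $(y,w_1,\dots,w_q)$ with $y\in Y$, $w_i\in W_i(y)$ and $\sum_iw_i=0$.

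A *label* is a triple $\lambda=(j,(y,w),(y',w'))$ consisting of a block index and two points of $Y^2$ more than $4\epsilon_1$ apart. Define

$$R_i^\lambda=W_i(y)\times W_i(y')\quad(i\ne j),\qquad R_j^\lambda=\big(W_j(y)\times W_j(y')\big)\cap\{(w,w')\}.$$

Let $R_i^\lambda[v]$ be the set that would replace $R_i^\lambda$ if $v$ were added to $S_i$.

After division by $\rho$, we regard these as subsets of $G=(\mathbb Z/N\mathbb Z)^{2m}$, where $N=\lceil8q^2\gamma M^2/\rho\rceil$. This modulus identifies no two points and creates no new zero sums. Let $L$ be the larger of $\lceil\ln(q|G|)\rceil$ and a sufficiently large absolute constant. Then

$$L=O\big(m\log(mq\gamma M/\epsilon)\big). \tag{3.1}$$

Each message has $O(L)$ bits, and there are at most $e^{2L}$ labels.

A *state* is a tuple $R=(R_1,\dots,R_q)$ of subsets of $G$. It is *feasible* if $0\in R_1+\dots+R_q$. Inclusion of states is componentwise. Thus $R^\lambda$ is feasible exactly when one candidate has border value $y$ and $j$th contribution $w$, and another has $y'$ and $w'$.

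**Lemma 3.1** *Assume (A1) and (A2).*

*(a) There are points $v_i^*\in\Gamma_i$ such that every $R^\lambda$ is infeasible whenever $v_i^*\in S_i$ for all $i$.*

*(b) If every $R^\lambda$ is infeasible, the processors can produce $x$ with $\|x-x^*\|\le\epsilon$ without further communication.*

**Proof.** For any assembly and any $t'\ge0$, (A2) gives the implication

$$\sum_iw_i=0,\quad \|F_i(x_i,y)-(0,w_i)\|\le t'\ \text{ for all }i\quad\Longrightarrow\quad\|x-x^*\|\le2q\gamma t'. \tag{3.2}$$

Call $(y,w_1,\dots,w_q)$ a *grid solution* of an assembly if $\sum_iw_i=0$ and each $(y,w_i)$ lies in the $i$th port set. Write $g_i^*=g_i(x_i^*,y^*)$. By (3.2) and (A1), every grid solution satisfies

$$\|(y,w_i)-(y^*,g_i^*)\|\le2q\gamma t+t+2q\gamma Mt\le\epsilon_1. \tag{3.3}$$

The actual assembly has a grid solution. Indeed, $\|x^*\|\le2q\gamma M$ and $\|g_i^*\|\le3q\gamma M^2$. Round $y^*$ and the partial sums of the $g_i^*$ down to the grid, and take successive differences of the rounded sums. This gives $\hat y,\hat w_i\in Y$ with $\sum_i\hat w_i=0$ and with coordinate errors below $\rho$. Hence $v_i^*=(\hat y,\hat w_i)\in\Gamma_i$. This grid solution is always a candidate.

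Suppose $v_i^*\in S_i$ for all $i$, and take any candidate. For each $i$, some block of $\mathcal B_i$ has both $v_i^*$ and $(y,w_i)$ in its port set. Applying (3.3) to the assembly of these blocks gives $\|(y,w_i)-v_i^*\|\le2\epsilon_1$. This proves (a).

For (b), the processors select the first candidate in a fixed order. Each $(y,w_i)$ is within $4\epsilon_1$ of $v_i^*$, and so within $5\epsilon_1$ of $(y^*,g_i^*)$. Processor $i$ chooses $x_i$ with $\|F_i(x_i,y)-(0,w_i)\|\le10M\epsilon_1$, which is possible because $x_i^*$ is such a point. By (3.2), the error is at most $20q\gamma M\epsilon_1=\epsilon$. □

One message from each processor would therefore suffice, but no processor knows which message to send. Tests will measure the value of a message to a single processor.

A *test* is a function on states of the form

$$c(R)=c_0+\sum_i c_i(R_i),$$

where all terms lie in $[0,\infty]$ and $c_i(R_i)$ does not decrease when $R_i$ shrinks.

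A *test system with parameters* $(r,D)$, where $D\ge1$, assigns two things to each feasible state $R^0$. The first is a rank $\operatorname{rk}(R^0)\in\{0,\dots,r\}$, which does not increase when the state shrinks. The second is a finitely supported probability distribution $\mu[R^0]$ on tests, with these properties.

**(T1)** If $R\subseteq R^0$ is feasible and has the same rank as $R^0$, then $\mu[R^0]\{c(R)\le1/2\}\ge e^{-D}$.

**(T2)** If $R$ is infeasible, then $\mu[R^0]\{c(R)\le1\}\le e^{-D}/2$.

In the *basic test system*, every rank is zero. A test is obtained by choosing a uniformly random $a\in G^q$ with $\sum_ia_i=0$, and setting $c(R)=2\,\#\{i:a_i\notin R_i\}$. This system has parameters $(0,qL)$.

**Algorithm A: One stage of the basic method**

Let $\alpha=1-1/(2+\ln q)$ and $T=\lceil(2+\ln q)^2\rceil$. Before the first stage, every $S_i$ is empty.

1. If every $R^\lambda$ is infeasible, finish as in Lemma 3.1(b).
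2. For each feasible $R^\lambda$, let $\mu_\lambda=\mu[R^0]$, where $R^0$ is the state of $\lambda$ at the start of the first stage at which it had its present rank.
3. Let $\Omega$ be the space of triples $(\lambda,c,u)$ with $R^\lambda$ feasible, $c(R^\lambda)\le1/2$ and $u\in[0,1]^q$. Give it the probability measure $P$ proportional to
$$(4e^D)^{\operatorname{rk}(R^\lambda)}\mu_\lambda(c)\,du.$$
For $v\in Y^2$, define the following sets, which stay fixed during the stage:
$$E_{i,v}=\{(\lambda,c,u)\in\Omega:\ c_i(R_i^\lambda[v])-c_i(R_i^\lambda)\ge u_i\}.$$
4. Set $U=\Omega$, and repeat the following pass $T$ times.
   - *Inner work.* Each processor $i$ chooses a distribution of $v\in\Gamma_i$ that maximizes $\int_U\xi_i^\alpha\,dP$, where $\xi_i(\omega)=\Pr_v(\omega\in E_{i,v})$.
   - *Outer iterations.* Each processor draws 5000 independent points from its distribution and broadcasts them, one per outer iteration. The corresponding sets $E_{i,v}$ are removed from $U$.
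5. Add the broadcast points to the sets $S_i$, and update the states. □

Everything here except the inner work and the drawing of points depends only on public information.

### 3.2 The scalable algorithm

A basic test guesses a zero-sum tuple exactly, which makes $D$ proportional to $q$. The new tests tolerate errors in many coordinates, provided that other coordinates can compensate for them. We measure this ability with the characters $\chi$ of $G$.

For a nonnegative measure $\Lambda$ on $G$, define

$$Q_\Lambda(\chi)=\sum_h\Lambda(h)|1-\chi(h)|^2,\qquad \tau_\Lambda(h)=\max_\chi\frac{|1-\chi(h)|^2}{1+Q_\Lambda(\chi)},$$

$$\Psi(\Lambda)=-\int_0^1\ln\Big(\frac1{|G|}\sum_\chi e^{-sQ_\Lambda(\chi)}\Big)\frac{ds}{s}.$$

The function $\tau_\Lambda$ is a regularized analogue of the scores used to sparsify graphs and Cayley graphs [14, 1]. The potential $\Psi$ plays the role of a log-determinant.

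Let $\nu=\nu_1\times\dots\times\nu_q$ be a product distribution on $G^q$, and put $p(\nu)=\Pr_{a\sim\nu}(\sum_ia_i=0)$. A *pairing* of $\nu$ is a tuple $\pi$ of symmetric distributions $\pi_i$ on $G^2$ with marginals $\nu_i$. With $\varphi(z)=z(2-\ln z)$ and $\varphi(0)=0$, set

$$\Lambda_\pi(h)=\sum_i\sum_{b-a=h}\varphi(\pi_i(a,b)),\qquad \Phi(\nu)=\max_\pi\Psi(\Lambda_\pi).$$

Fix the constants

$$\delta=L^{-5},\qquad\eta=L^{-22},\qquad\theta=L^{-33}.$$

For an integer $k\ge0$, say that $\nu$ *has level* $k$ if

$$\Phi(\nu)\ge k\eta\quad\text{and}\quad p(\nu)\ge(2|G|)^{-k}.$$

The rank of a feasible state $R$ is the greatest level of a product distribution supported in $R_1\times\dots\times R_q$. A point mass at a zero-sum tuple has level zero.

The *midpoint* of $\nu$ and $\nu'$ is the product distribution $\bar\nu$ with factors $(\nu_i+\nu_i')/2$. Call $\nu$ and $\nu'$ *close* if

$$\Phi(\bar\nu)\le\min\{\Phi(\nu),\Phi(\nu')\}+\eta.$$

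**Algorithm B: The scalable method**

Run Algorithm A with the rank just defined, with $D=4L^{27}$, and with the following distributions $\mu[R^0]$. All nonrandom choices are made by a fixed public rule.

1. Let $\mathcal N$ be a maximal family of product distributions of level $\operatorname{rk}(R^0)$, supported in $R^0$, no two of which are close.
2. Choose $\nu$ uniformly from $\mathcal N$. Let $\pi$ attain $\Phi(\nu)$, and put $\tau=\tau_{\Lambda_\pi}$.
3. For $h\in G$, let $|h|_\nu$ be the minimum of $\sum_j\tau(h_j)$ over representations $h=\sum_jh_j$ with all $\tau(h_j)\le\theta$. If there is none, let $|h|_\nu=\infty$.
4. Draw $a\sim\nu$. Independently for each $i$, with probability $1/q$ replace $a_i$ by a uniformly random element of $G$.
5. Return the test
$$c(R)=\frac1\delta\left(\Big|\sum_ia_i\Big|_\nu+\sum_i\min_{z\in R_i}|z-a_i|_\nu+\Delta_\pi(R)\right), \tag{3.4}$$
where an empty minimum is $\infty$ and
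$$\Delta_\pi(R)=\sum_i\sum_{(b,b')\notin R_i^2}\pi_i(b,b')\,\tau(b'-b).\qquad\square$$

The function $|\cdot|_\nu$ is symmetric and subadditive. The first two terms of (3.4) measure the correction needed to turn $a$ into a zero-sum tuple in $R$. The third measures how much capacity for making corrections has been lost.

## 4 Convergence analysis of the algorithms

Section 4.1 bounds the number of outer iterations for an arbitrary test system. Section 4.2 shows that Algorithm B defines a test system whose parameters are polynomial in $L$.

### 4.1 Convergence of the basic method

We first show that simultaneous messages achieve a constant fraction of what the unknown points $v_i^*$ would achieve. Resolving such overlaps by repeated random proposals is an idea used by Dobzinski, Nisan and Oren [4] for matchings and auctions.

**Lemma 4.1** *For any test system, at the end of step 4 of Algorithm A we have $\mathbb E\,P(\Omega\setminus U)\ge1/12$.*

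**Proof.** By Lemma 3.1(a), the state with components $R_i^\lambda[v_i^*]$ is infeasible. By (T1) and (T2), at least half of the $\mu_\lambda$-mass of tests with $c(R^\lambda)\le1/2$ gives that state a value above 1. For each such test, the increments of the $c_i$ sum to more than $1/2$. Hence

$$P\Big(\bigcup_iE_{i,v_i^*}\Big)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16.$$

Let $\sigma_i(U)$ be the maximum found by processor $i$, and put $\sigma=\sum_i\sigma_i$. Using the point mass at $v_i^*$ shows that $P(U\cap E_{i,v_i^*})\le\sigma_i(U)$. It therefore suffices to show that $\mathbb E\,\sigma(U)\le1/12$ at the end.

Suppose a pass replaces $U$ by $U'$, and let $\xi_i,\xi_i'$ be optimal for these two sets. Differentiate the objective for $U$ from $\xi_i$ toward $\xi_i'$. Optimality implies that $\xi_i>0$ almost everywhere on $U\cap\{\xi_i'>0\}$, and that $\int_U\xi_i'\xi_i^{\alpha-1}\le\sigma_i(U)$. Hölder's inequality gives

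$$\sigma_i(U')=\int_{U'}(\xi_i'\xi_i^{\alpha-1})^\alpha(\xi_i^\alpha)^{1-\alpha}\le\sigma_i(U)^\alpha\Big(\int_{U'}\xi_i^\alpha\Big)^{1-\alpha}. \tag{4.1}$$

Consider a point of $U$ at which $\sum_i\xi_i=s$. There $\sum_i\xi_i^\alpha\le q^{1-\alpha}s^\alpha\le es^\alpha$, and the point survives the pass with probability at most $e^{-5000s}$. Since $1/2\le\alpha<1$,

$$\mathbb E\sum_i\int_{U'}\xi_i^\alpha\le z:=e/\sqrt{5000}.$$

Summing (4.1) and applying Hölder's inequality again yields $\mathbb E\,\sigma(U')\le(\mathbb E\,\sigma(U))^\alpha z^{1-\alpha}$. Initially $\sigma\le q$. After $T$ passes, therefore,

$$\mathbb E\,\sigma(U)\le z(q/z)^{\alpha^T}\le2z<1/12.\qquad\square$$

The next proof is a weighted form of the halving argument of online learning [10].

**Lemma 4.2** *With a test system of parameters $(r,D)$, the expected number of stages is $O((r+1)D+L)$.*

**Proof.** Let $\psi(s)=1-s$ for $s\le1/2$, and $\psi(s)=0$ otherwise. Define

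$$Z=\sum_{\lambda:\,R^\lambda\text{ feasible}}(4e^D)^{\operatorname{rk}(R^\lambda)}\int\psi(c(R^\lambda))\,d\mu_\lambda(c).$$

By (T1), each integral lies in $[e^{-D}/2,1]$. Let $Z'$ be the same sum evaluated at the states after the stage, keeping the old labels, ranks and distributions.

Fix a pair $(\lambda,c)$ occurring in $\Omega$, and let $s$ be the increase in $c(R^\lambda)$ during the stage. The set of $u$ for which $(\lambda,c,u)$ is removed from $U$ has measure at most $\min\{1,s\}$. Meanwhile $\psi(c(R^\lambda))$ falls by at least $\frac12\min\{1,s\}$. The total weight of $\Omega$ before normalization is at least $Z$, so

$$Z-Z'\ge\tfrac12Z\,P(\Omega\setminus U).$$

If a label stays feasible with the same rank, its new term equals its term in $Z'$. Otherwise its new term is at most half of its old one. Thus $Z_{\rm new}\le(Z+Z')/2$, and Lemma 4.1 gives $\mathbb E\,Z_{\rm new}\le\frac{47}{48}Z$.

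Initially $Z\le e^{2L}(4e^D)^r$, and $Z\ge e^{-D}/2$ while any label is feasible. The probability that one remains after $k$ stages is therefore at most $2e^{D+2L}(4e^D)^r(47/48)^k$. □

Lemmas 3.1 and 4.2 give the result for the basic tests.

**Theorem 4.3** *Under (A1) and (A2), Algorithm A returns $x$ with $\|x-x^*\|\le\epsilon$ after an expected $O(qL\log^2q)$ outer iterations.*

### 4.2 Convergence of the scalable method

Lemma 4.4 collects properties of $\Psi$, and Lemma 4.5 shows that $\mathcal N$ is small. Lemma 4.6 shows that close distributions can be coupled at small cost, which gives (T1) in Lemma 4.7. Lemmas 4.8 and 4.9 show that corrections of small cost can be made exactly, which gives (T2).

These lemmas hold for every finite abelian group with $q|G|\le e^L$. Implied constants are absolute, and we use throughout that $L$ is sufficiently large.

Write $\langle\Theta,\tau\rangle=\sum_h\Theta(h)\tau(h)$. By definition $\tau_\Lambda\le4$, and for every nonnegative measure $\Theta$,

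$$Q_\Theta\le\langle\Theta,\tau_\Lambda\rangle(1+Q_\Lambda). \tag{4.2}$$

On $[0,1]$, the function $\varphi$ is concave and subadditive, with $\varphi'\ge1$. Its tangent at $e^{-3L}$ and the identity $\varphi''(z)=-1/z$ give

$$2z\le\varphi(z)\le4Lz+e^{-3L}, \tag{4.3}$$

$$\varphi\Big(\frac{z+z'}2\Big)-\frac{\varphi(z)+\varphi(z')}2\ge\frac{(z-z')^2}{8(z+z')}. \tag{4.4}$$

Here and below $0/0$ is read as zero.

**Lemma 4.4** *The potential $\Psi$ is a concave nondecreasing function of $Q_\Lambda$. Moreover:*

*(a) $\partial\Psi/\partial\Lambda(h)\ge\tau_\Lambda(h)/8$.*

*(b) $\langle\Lambda,\tau_\Lambda\rangle\le8L$.*

*(c) $\Psi(\Lambda+\Theta)-\Psi(\Lambda)\ge\frac1{16}\min\{1,\langle\Theta,\tau_\Lambda\rangle\}$ for $\Theta\ge0$.*

*(d) For every pairing $\pi$, we have $1+Q_{\Lambda_\pi}\le e^{2L}$ and $0\le\Psi(\Lambda_\pi)\le3L^2$.*

**Proof.** The first assertion follows from the convexity and monotonicity of the logarithm of a sum of exponentials.

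Write $Q=Q_\Lambda$ and $u(\chi)=|1-\chi(h)|^2$. Let $w_s$ be the probability distribution on characters proportional to $e^{-sQ}$. Then

$$\frac{\partial\Psi}{\partial\Lambda(h)}=\int_0^1\sum_\chi w_s(\chi)u(\chi)\,ds.$$

Fix $\chi_0$. The addition formula for the cosine gives

$$Q(\chi\chi_0)+Q(\chi\chi_0^{-1})\le2Q(\chi)+2Q(\chi_0).$$

So for each $\chi$, at least one of the two numbers $\min\{w_s(\chi),w_s(\chi\chi_0^{\pm1})\}$ is at least $e^{-sQ(\chi_0)}w_s(\chi)$. These two numbers have the same sum over $\chi$. Hence

$$\sum_\chi\min\{w_s(\chi),w_s(\chi\chi_0)\}\ge\tfrac12e^{-sQ(\chi_0)}.$$

Multiply the inequality $u(\chi_0)\le2u(\chi)+2u(\chi\chi_0)$ by this minimum and sum over $\chi$. This gives

$$\sum_\chi w_s(\chi)u(\chi)\ge\tfrac18e^{-sQ(\chi_0)}u(\chi_0).$$

Since $\int_0^1e^{-sz}ds\ge1/(1+z)$ for $z\ge0$, part (a) follows.

By (a),

$$\tfrac18\langle\Lambda,\tau_\Lambda\rangle\le\int_0^1\sum_\chi w_s(\chi)Q(\chi)\,ds=-\ln\Big(\frac1{|G|}\sum_\chi e^{-Q(\chi)}\Big)\le\ln|G|,$$

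where the last step uses the trivial character. This proves (b).

For (c), monotonicity lets us scale $\Theta$ down until $\langle\Theta,\tau_\Lambda\rangle\le1$. Then $\tau_{\Lambda+\Theta}\ge\tau_\Lambda/2$ by (4.2). Now use concavity and (a) at $\Lambda+\Theta$.

For (d), the mass of $\Lambda_\pi$ is at most $q(2+2\ln|G|)$, which bounds $Q$. The integrand defining $\Psi$, including its sign, then lies between zero and $\min\{e^{2L},L/s\}$. Hence $\Psi\le1+2L^2$. □

In particular, every rank is at most $3L^{24}$.

**Lemma 4.5** *If $R^0$ has rank $k$, any family of pairwise non-close product distributions of level $k$ supported in $R^0$ has fewer than $(2|G|)^{k+1}$ members.*

**Proof.** Put $p_0=(2|G|)^{-k}$. Suppose that $\nu^1,\dots,\nu^n$ form such a family, with $n=2|G|/p_0$. For $I\subseteq\{1,\dots,q\}$, set

$$A_j(h)=\Pr_{\nu^j}\Big(\sum_{i\in I}a_i=h\Big),\qquad B_j(h)=\Pr_{\nu^j}\Big(\sum_{i\notin I}a_i=-h\Big).$$

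Then $\sum_hA_j(h)B_j(h)=p(\nu^j)\ge p_0$. For independent uniform indices $j,j'$, two applications of the Cauchy–Schwarz inequality give

$$\mathbb E_{j,j'}\sum_hA_jB_{j'}\ \ge\ \sum_h\Big(\mathbb E_j\sqrt{A_jB_j}\Big)^2\ \ge\ \frac1{|G|}\Big(\mathbb E_j\sum_h\sqrt{A_jB_j}\Big)^2\ \ge\ \frac{p_0}{|G|}.$$

The average of $\sum_hA_jB_{j'}$ over all $I$ is the value of $p$ at the midpoint of $\nu^j$ and $\nu^{j'}$. The terms with $j=j'$ contribute at most $1/n=p_0/(2|G|)$. Hence two distinct members have a midpoint $\bar\nu$ with $p(\bar\nu)\ge(2|G|)^{-k-1}$.

These members are not close, so $\Phi(\bar\nu)>(k+1)\eta$. Thus $R^0$ supports a distribution of level $k+1$, a contradiction. □

**Lemma 4.6** *Let $\nu$ and $\nu'$ be close, let $\pi$ attain $\Phi(\nu)$, and put $\tau=\tau_{\Lambda_\pi}$.*

*(a) If $\nu'$ is supported in $R$, then $\Delta_\pi(R)\le L^{-7}$.*

*(b) There are couplings $(a_i,a_i')$ of $\nu_i$ and $\nu_i'$ with $\sum_i\mathbb E\,\tau(a_i-a_i')\le L^{-7}$.*

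**Proof.** Let $\pi'$ attain $\Phi(\nu')$. We use two different pairings of the midpoint $\bar\nu$.

The first is $(\pi+\pi')/2$. Let $\bar\Lambda$ be its measure, and put $\bar\tau=\tau_{\bar\Lambda}$. For an array $z_i(a,b)$, write

$$[z]=\sum_{i,a,b}z_i(a,b)\,\bar\tau(b-a).$$

By (4.4), concavity and Lemma 4.4(a),

$$\Phi(\bar\nu)\ge\Psi(\bar\Lambda)\ge\min\{\Phi(\nu),\Phi(\nu')\}+\frac1{64}\left[\frac{(\pi-\pi')^2}{\pi+\pi'}\right]. \tag{4.5}$$

Closeness bounds the last bracket by $64\eta$. Also $[\pi+\pi']\le\langle\bar\Lambda,\bar\tau\rangle\le8L$, by (4.3) and Lemma 4.4(b). The Cauchy–Schwarz inequality now gives

$$[\,|\pi-\pi'|\,]\le\sqrt{512\eta L}=O(L^{-10.5}). \tag{4.6}$$

Let $\pi^-=\min\{\pi,\pi'\}$ entrywise. Define $\Lambda^-=\Lambda_{\pi^-}$ by the same formula as for pairings, and put $\tau^-=\tau_{\Lambda^-}$. Subadditivity of $\varphi$ and (4.3) give

$$\beta:=\langle\bar\Lambda-\Lambda^-,\bar\tau\rangle\le2L\,[\,|\pi-\pi'|\,]+4e^{-L}=O(L^{-9.5}).$$

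By (4.2),

$$Q_{\Lambda^-}\ge(1-\beta)Q_{\bar\Lambda}-\beta. \tag{4.7}$$

Since also $\Lambda_\pi\ge\Lambda^-$, we obtain $\tau\le\tau^-\le2\bar\tau$. If $\nu'$ is supported in $R$, then $\pi_i'$ vanishes outside $R_i^2$. Part (a) follows from (4.6).

For (b), note that $\Psi$ vanishes at $Q=0$, and that subtracting a constant from $Q$ subtracts the same constant from $\Psi$. So (4.7), concavity and Lemma 4.4(d) give

$$\Psi(\Lambda^-)\ge(1-\beta)\Psi(\bar\Lambda)-\beta\ge\Psi(\bar\Lambda)-O(L^{-7.5}). \tag{4.8}$$

Let $\nu_i^-$ be the marginal of $\pi_i^-$. Let $\kappa_i$ be any coupling of the measures $\nu_i-\nu_i^-$ and $\nu_i'-\nu_i^-$, which have equal mass. Then

$$\pi_i''(a,b)=\pi_i^-(a,b)+\tfrac12\big(\kappa_i(a,b)+\kappa_i(b,a)\big)$$

is a second pairing of $\bar\nu$.

Let $\Theta$ be the image of $\sum_i(\pi_i''-\pi_i^-)$ under $(a,b)\mapsto b-a$. Since $\varphi'\ge1$, we have $\Lambda_{\pi''}\ge\Lambda^-+\Theta$. Closeness, (4.5) and (4.8) yield

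$$\Psi(\Lambda^-+\Theta)\le\Phi(\bar\nu)\le\Psi(\bar\Lambda)+\eta\le\Psi(\Lambda^-)+O(L^{-7.5}).$$

By Lemma 4.4(c), $\langle\Theta,\tau^-\rangle\le L^{-7}$.

Finally, couple $\nu_i$ and $\nu_i'$ by placing $\nu_i^-$ on the diagonal and adding $\kappa_i$. The total expected cost is $\langle\Theta,\tau\rangle\le\langle\Theta,\tau^-\rangle$. □

**Lemma 4.7** *The tests of Algorithm B satisfy (T1).*

**Proof.** Let $R\subseteq R^0$ both have rank $k$, and choose $\nu'$ of level $k$ supported in $R$. Every distribution is close to itself, so by maximality $\nu'$ is close to some $\nu\in\mathcal N$. Put $C=4L^{25}$. Then $p(\nu')\ge e^{-C}$, and by Lemma 4.5 step 2 selects $\nu$ with probability at least $e^{-C}$.

Draw the couplings of Lemma 4.6(b) independently, and set

$$X=\sum_i\min\{1,\tau(a_i-a_i')/\theta\}.$$

We have $\mathbb EX\le L^{26}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence $\Pr(X\ge3L^{26})\le e^{-L^{26}}$. So with probability at least $e^{-C}/2$, both $\sum_ia_i'=0$ and $X<3L^{26}$.

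On this event the set $I=\{i:\tau(a_i-a_i')>\theta\}$ satisfies

$$|I|\le3L^{26},\qquad\sum_{i\notin I}\tau(a_i-a_i')\le3L^{-7}.$$

Let $\tilde a$ agree with $a'$ on $I$ and with $a$ elsewhere. For the test built from $\tilde a$, each of the first two terms inside (3.4) is at most $3L^{-7}$. The third is at most $L^{-7}$ by Lemma 4.6(a). Thus $c(R)\le7L^{-2}\le1/2$.

For each $a$ that admits such a tuple $\tilde a$, the replacements in step 4 produce $\tilde a$ with probability at least

$$(1-1/q)^q(q|G|)^{-3L^{26}}\ge\tfrac14e^{-3L^{27}}.$$

Altogether, $c(R)\le1/2$ has probability at least $\frac18e^{-2C-3L^{27}}\ge e^{-D}$. □

For (T2) we need the following inequality of Kaimanovich and Vershik [8]. If $X_1,X_2,X_3$ are independent random elements of $G$, and $H$ denotes entropy, then

$$H(X_1+X_2+X_3)-H(X_1+X_2)\le H(X_1+X_3)-H(X_1). \tag{4.9}$$

**Lemma 4.8** *Let $d_1,\dots,d_n$ be independent symmetric random elements of $G$, and put $Q(\chi)=\sum_i\mathbb E|1-\chi(d_i)|^2$. Let $h\in G$ be such that $Q(\chi)\ge256L$ whenever $|1-\chi(h)|\ge1$. Then, with probability at least $1/2$, $h$ is the sum of a subset of the $d_i$.*

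**Proof.** If $\chi(h)\ne1$, some positive integer $j\le4/|1-\chi(h)|$ has $|1-\chi^j(h)|\ge1$. Since $Q(\chi^j)\le j^2Q(\chi)$, every character satisfies

$$16L\,|1-\chi(h)|^2\le Q(\chi). \tag{4.10}$$

Let $s_i\in\{0,1\}$ be independent fair bits. Let $p$ be the law of $S=\sum_is_id_i$ given $d=(d_i)$, and put $f=\sqrt p$. Let $(s_i',d_i')$ be independent copies of $(s_i,d_i)$.

Take all entropies conditionally on $d$ and $d'$. By (4.9),

$$H(S+s_i'd_i')-H(S)\le H\Big(\sum_{j\le i}s_jd_j\Big)-H\Big(\sum_{j<i}s_jd_j\Big).$$

The right sides sum to at most $\ln|G|\le L$. Inequality (4.4) also holds for $-z\ln z$, and its right side is at least $(\sqrt z-\sqrt{z'})^2/8$. It follows that

$$\sum_i\mathbb E\|f-f(\cdot+d_i')\|^2\le8L.$$

Plancherel's identity and (4.10) now give $\mathbb E\|f-f(\cdot+h)\|^2\le1/2$.

Given $d$, the probability that $p(S+h)=0$ is at most $\|f-f(\cdot+h)\|^2$. So with probability at least $1/2$, there are bits $s_i''$ with $\sum_is_i''d_i=S+h$. In that case

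$$h=\sum_{i:\,s_i''\ne s_i}(1-2s_i)d_i.$$

By symmetry, the tuple $((1-2s_i)d_i)_i$ has the same law as $d$. □

**Lemma 4.9** *The tests of Algorithm B satisfy (T2).*

**Proof.** Fix an infeasible state $R$ and the outcome $\nu,\pi,\tau$ of step 2. We may assume that $\Delta_\pi(R)\le\delta$, since otherwise $c(R)>1$ always.

Independently for each $i$, draw $(a_i,b_i)$ from $\pi_i$ with probability $1-1/q$, and uniformly from the diagonal of $G^2$ otherwise. Then $a$ has the law produced by step 4. Put $d_i=b_i-a_i$ if $a_i,b_i\in R_i$, and $d_i=0$ otherwise. The $d_i$ are independent and symmetric.

Write $Q=Q_{\Lambda_\pi}$. By (4.3),

$$\sum_{i,a,b}\pi_i(a,b)|1-\chi(b-a)|^2\ge\frac{Q(\chi)-1}{4L}.$$

By (4.2), the pairs outside the sets $R_i^2$ contribute at most $\delta(1+Q(\chi))$ to this sum. Since $1-1/q\ge1/2$ and $\delta\le1/(8L)$,

$$Q_d(\chi):=\sum_i\mathbb E|1-\chi(d_i)|^2\ge\frac{1+Q(\chi)}{16L}-1. \tag{4.11}$$

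We next reserve disjoint sets of indices for corrections of each size. For $0\le k<3L$, let

$$\theta_k=2^{-k}\theta,\qquad N_k=\lfloor1/(3L^4\theta_k)\rfloor.$$

We claim that there are pairwise disjoint sets $I_{k,l}\subseteq\{1,\dots,q\}$, for $0\le k<3L$ and $1\le l\le N_k$, such that

$$\sum_{i\in I_{k,l}}\mathbb E|1-\chi(d_i)|^2\ge\tfrac12L^3\theta_kQ_d(\chi)-20L\qquad\text{for all }\chi. \tag{4.12}$$

To see this, assign each index independently to at most one set, choosing $I_{k,l}$ with probability $L^3\theta_k$. These probabilities sum to at most 1. The left side $X$ of (4.12) is then a sum of independent terms in $[0,4]$, so $\mathbb Ee^{-X/4}\le e^{-\mathbb EX/8}$. Each instance of (4.12) therefore fails with probability at most $e^{-5L}$. There are at most $e^{3L}$ sets and $e^L$ characters, which proves the claim. Fix such sets. They do not depend on the sampled pairs.

Say that $h$ has *scale* $k$ if $\theta_k/2<\tau(h)\le\theta_k$. By Lemma 4.4(d), every $h\ne0$ has $\tau(h)\ge e^{-2L}$. So every nonzero $h$ with $\tau(h)\le\theta$ has a scale $k<3L$.

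Suppose $h$ has scale $k$ and $|1-\chi(h)|\ge1$. Then $1+Q(\chi)\ge1/\theta_k$. By (4.11), the right side of (4.12) is at least

$$L^2/32-1-20L\ge256L.$$

By Lemma 4.8, $h$ is a subset sum of $(d_i)_{i\in I_{k,l}}$ with probability at least $1/2$, independently for different $l$. Hoeffding's inequality and a union bound show that, except with probability

$$|G|\,e^{-N_0/8}\le e^{-L^{28}}\le e^{-D}/2, \tag{4.13}$$

every $h$ of every scale $k$ is such a subset sum for at least $N_k/4$ values of $l$.

Assume that this event holds, and suppose that $c(R)\le1$. Choose $z_i\in R_i$ minimizing $|z_i-a_i|_\nu$, with $z_i=a_i$ whenever $a_i\in R_i$. By (3.4), $|\sum_iz_i|_\nu\le\delta$. Hence

$$-\sum_iz_i=\sum_jh_j,\qquad h_j\ne0,\quad\tau(h_j)\le\theta,\quad\sum_j\tau(h_j)\le\delta.$$

At most $2\delta/\theta_k\le N_k/4$ of the $h_j$ have scale $k$. We can therefore assign to each $h_j$ its own set $I_{k,l}$ in which it is a subset sum. Combining these subsets gives a set $I$ with

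$$\sum_{i\in I}d_i=-\sum_iz_i,\qquad d_i\ne0\ \text{ for }i\in I.$$

For $i\in I$, both $a_i$ and $b_i$ lie in $R_i$, and $z_i=a_i$. Replacing $z_i$ by $b_i$ for these indices produces a zero-sum tuple in $R$, a contradiction. So $c(R)\le1$ can occur only on the exceptional event bounded in (4.13). □

We can now state the main result.

**Theorem 4.10** *Let the publicly known classes $\mathcal B_1,\dots,\mathcal B_q$ satisfy (A1) and (A2), and let $0<\epsilon\le1/2$. In the model of Section 2, for every assembly, Algorithm B terminates with probability one and returns $x$ with $\|x-x^*\|\le\epsilon$. Its expected number of outer iterations is*

$$O(L^{51}\log^2q),\qquad\text{where }L=O\big(m\log(mq\gamma M/\epsilon)\big).$$

*In each outer iteration, each processor broadcasts $2m$ numbers with $O(L)$ bits in total. The implied constants are absolute.*

**Proof.** The rank cannot increase when a state shrinks, and it is at most $3L^{24}$ by Lemma 4.4(d). Each $\mu[R^0]$ has finite support by Lemma 4.5. By Lemmas 4.7 and 4.9, Algorithm B therefore uses a test system with parameters $(3L^{24},4L^{27})$.

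Lemma 4.2 bounds the expected number of stages by $O(L^{51})$, and each stage has $O(\log^2q)$ outer iterations. Lemma 3.1(b) gives the accuracy, and (3.1) gives the bound on $L$. □

## 5 Summary and discussion

For well-posed families with a border of fixed width, we have shown that local work can replace all but polylogarithmically many outer iterations. In this model, singular diagonal blocks cause no loss in the bound, and the number of blocks enters only through its logarithm.

Assumption (A2) cannot simply be restricted to the one system being solved. Take $q=2$, $m=1$, $f_i=x_i$ and $g_i=\operatorname{dist}(y,T_i)$, where $T_1,T_2\subseteq\{1/n,2/n,\dots,1\}$ have exactly one common point $y^*$. If the points of $T_1$ and $T_2$ nearest to $y$ coincide, they equal $y^*$. Otherwise $g_1+g_2\ge1/n$. In both cases

$$|y-y^*|\le(n+1)(g_1+g_2),$$

so each such system has $M=1$ and $\gamma=n+1$. Solving it to accuracy $1/(3n)$ identifies $y^*$. Razborov [13] proved that distinguishing disjoint subsets of an $n$-element set from subsets with one common element requires $\Omega(n)$ bits, even with bounded error. A solver could be cut off and its answer checked to make this distinction. Hence these systems require $\Omega(\gamma)$ bits of communication.

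Substantial local work is also unavoidable under (A1) and (A2). Keep $f_i=x_i$, let $g_2=0$, and let

$$g_1(y)=\min\{1,n|y-j/n|\}+\operatorname{dist}(y,[0,1])$$

for an unknown $j\in\{1,\dots,n\}$. This family has $M=n+1$ and $\gamma=1$, but locating its root takes $\Omega(n)$ function evaluations.

Algorithm B is not a practical solver. Its processors search entire port sets, use complete descriptions of the classes, and read all $q$ messages in each outer iteration. We have not tried to optimize the exponent 51, and Theorem 4.3 gives the better bound unless $q$ is very large.

Two questions remain open here. The first is which classes allow a comparable bound with efficient inner solves. The second is whether the public classes can be dispensed with when the one system being solved has a uniformly nonsingular Jacobian. The first example above does not settle this, because it satisfies only the weaker error bound.
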